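# A Short Proof of Bootstrap Consistency for Risks of Variable Length Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the resampling of risks in the class of stationary variable length Markov chains (VLMC). The main result of Bühlmann (2000) says that simulating from the chain fitted by the context algorithm reproduces the final prediction error and the Kullback-Leibler information of a candidate model, including their small variance terms. We give a short proof, which also contains everything needed about the context algorithm. The algorithm is handled by one change of measure and Pinsker's inequality, without identifying the true tree. All the risks are then obtained from one bounded martingale. The conclusions hold almost surely, and no mixing theory is used.

**Key words and phrases.** Bootstrap, change of measure, context algorithm, final prediction error, Kullback-Leibler information, martingale, model selection, zero-one loss.

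Short title: Bootstrap risks for VLMC's

## 1 Introduction

To choose among variable length Markov chains, one needs to estimate the risk of each candidate. Bühlmann (2000) proposed to fit a chain with the context algorithm of Rissanen (1983) and to compute the risk as if this chain were the truth. His main result, stated for three risks as his Theorems 4.1-4.3, is that this bootstrap is consistent term by term. It covers the variance term and allows the candidate to be misspecified. A proof has to solve two problems.

**Problem 1.** Show that the fitted chain is close to the true one, although the algorithm examines words of unrestricted length.

**Problem 2.** Show that nearby chains have nearly the same risks, on the scale of the variance terms.

For Problem 1, Bühlmann imports from Bühlmann and Wyner (1999) the recovery of the true tree and a mixing bound for the fitted chain. The closest later work is Garivier and Leonardi (2011). They control overestimation through self-normalized deviation inequalities, proved by peeling, and underestimation through exponential inequalities for weakly dependent processes. With $d$ symbols and cut-off $C\log n$, the bound in their Theorem 2.14 tends to zero for $C>2d^2$. When $d\ge3$, this misses part of Bühlmann's range $C>2d+4$.

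We use no deviation inequality for this problem. A sample which leaves the tree too deep is much more likely under one of polynomially many other laws, and summing over these laws bounds its probability. Underestimation need not be excluded at all, because the pruning rule itself says that a pruned branch hardly changes the transition probabilities. Comparison with coding distributions is a classical device in order estimation, cf. Finesso (1990). We name a word by its position in the sample, as in Ziv and Lempel (1977). The count of at most $n^2$ observed words, and the comparison of a fitted parent node with the true law, also occur in Garivier and Leonardi (2011).

For Problem 2, the original proof treats each risk separately. It uses a second order expansion of a ratio for the quadratic loss, another expansion and an exponential inequality for mixing sequences for the zero-one loss, and a score and Hessian calculation for the Kullback-Leibler information. Each argument is then transferred to the bootstrap. We replace these by one lemma, in which two exact identities express the estimation error through a bounded martingale, with no random denominator.

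The tools in that lemma are known. The martingale approximation is that of Gordin and Lifšic (1978), written with a fundamental matrix as in Kemeny (1981). Glynn and Ormoneit (2002) used it for exponential bounds. Proving bootstrap validity along convergent sequences of laws is standard, cf. Bickel and Freedman (1981). For Markov chains with a given state space, see Kulperger and Prakasa Rao (1989), Athreya and Fuh (1992) and Bouzebda and Trevezas (2026). Su et al. (2026) combine the martingale central limit theorem with mixing bounds for the bootstrap chain.

Section 2 fixes notation and describes the algorithm. Section 3 gives the behavior of the risks, section 4 the main theorem, and section 5 two examples concerning its formulation. Conclusions are in section 6 and all proofs in section 7. References to statements in Bühlmann (2000) follow the manuscript of January 1999.

## 2 Variable length Markov chains

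Let $\mathcal X$ have $d$ elements, $2\le d<\infty$. Strings are written with the most recent symbol first, $x_i^j=x_j,\ldots,x_i$. Thus $wu$ extends the word $w$ by an older symbol $u$. We write $\|\cdot\|$ for the maximum norm and $D(\alpha\|\beta)=\sum_x\alpha(x)\log(\alpha(x)/\beta(x))$.

A VLMC of finite order is a stationary Markov chain whose transition law depends on the past through a recent portion of varying length, called the context. Fix $k\ge1$ at least as large as the orders of the true chain and of the candidate under study. This number serves the analysis only and is unknown to the algorithm.

Let $\mathcal P$ be the set of strictly positive transition kernels $q(x|s)$, $x\in\mathcal X$, $s\in\mathcal X^k$. For $q\in\mathcal P$, the blocks $X_{t-k}^t$ form a finite irreducible Markov chain. Hence there is a unique stationary law $P_q$, and it gives positive probability to every finite string. The data $X_1^n$ come from a stationary chain with kernel $p$, subject to Bühlmann's assumption

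**(A)** $p\in\mathcal P$.

### 2.1 The context algorithm

Say that $w$ *precedes* the time $t\in\{1,\ldots,n\}$ if $|w|<t$ and $X_{t-|w|}^{t-1}=w$. Let $N(x,w)$ be the number of such times with $X_t=x$, and put

$$N(w)=\sum_xN(x,w),\qquad \hat P(x|w)=\frac{N(x,w)}{N(w)},\qquad \Delta_{wu}=N(wu)\,D\big(\hat P(\cdot|wu)\,\|\,\hat P(\cdot|w)\big),$$

with $\Delta_{wu}=0$ if $N(wu)=0$.

**Step 1** Form the tree of all words seen at least twice, with $w$ the parent of $wu$.

**Step 2** Remove leaves $wu$ with $\Delta_{wu}<K_n$ until none is left.

**Step 3** Let $\hat c$ map a past to its longest most recent portion lying in the remaining tree. The fitted kernel $\hat p_n$ assigns to this past the law $\hat P(\cdot|\hat c(\text{past}))$.

We assume that the cut-off satisfies

$$K_n>(2d+4)\log n,\qquad K_n=o(n).\tag{2.1}$$

The lower bound is the one in Bühlmann's theorems. His section 2.1 takes $K_n\sim C\log n$, which implies the second condition. Example 5.2 shows that this second condition is necessary.

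**Remark 2.1.** Bühlmann's $N(w)$ also counts an occurrence at the very end of the sample. We omit it so that fitted probabilities sum to one. Including it changes $\Delta_{wu}$ by at most $1$, since $m\log(1+1/m')\le1$ for $m\le m'$. The proofs then apply with $K_n\pm1$.

## 3 Risk functions and candidate models

A candidate is a context function $c$ from $\mathcal X^k$ onto its set of contexts $\tau_c$. For $q\in\mathcal P$ and $w\in\tau_c$, define

$$\pi_q(w)=\sum_{s:\,c(s)=w}P_q(s),\qquad \theta_q(x|w)=\frac1{\pi_q(w)}\sum_{s:\,c(s)=w}P_q(s)q(x|s).$$

The maximum likelihood fit of the candidate is $\hat\theta(x|w)=N_c(x,w)/\sum_yN_c(y,w)$, where $N_c(x,w)$ counts the times $t\le n$ with $X_t=x$ and $c(X_{t-k}^{t-1})=w$. The first $k$ times may be included or omitted by any rule. If $w$ is not observed, $\hat\theta(\cdot|w)$ is any probability vector.

We state the results of this section along a deterministic sequence $q_n\to p$ in $\mathcal P$, the sample of size $n$ being drawn from $P_{q_n}$. The constant sequence gives Bühlmann's Theorems 3.1-3.3, subject to Remark 3.1.

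### 3.1 Final prediction error

The loss is $L(x,a)=(x-a)^2$, in which case $\mathcal X\subset\mathbb R$, or $L(x,a)=1_{[x\ne a]}$. For a law $\nu$ on $\mathcal X$, let $\ell(\nu,a)=\sum_x\nu(x)L(x,a)$. A minimizer $\varphi(\nu)$ in $a$ is the mean or a mode, respectively. The minimum $\rho(\nu)$ is the variance of $\nu$ or $1-\max_x\nu(x)$, and is continuous in $\nu$.

The final prediction error is the expected loss of the fitted predictor on an independent copy of the process. By independence,

$$\mathrm{FPE}_n(q)=\sum_w\pi_q(w)\,\mathbb E_q\,\ell\big(\theta_q(\cdot|w),\varphi(\hat\theta(\cdot|w))\big)=S(q)+B(q)+V_n(q),$$

with oracle, bias and variance terms

$$S(q)=\sum_sP_q(s)\rho(q(\cdot|s)),\qquad B(q)=\sum_w\pi_q(w)\rho(\theta_q(\cdot|w))-S(q),$$

$$V_n(q)=\sum_w\pi_q(w)\,\mathbb E_q\Big[\ell\big(\theta_q(\cdot|w),\varphi(\hat\theta(\cdot|w))\big)-\rho(\theta_q(\cdot|w))\Big].\tag{3.1}$$

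These are Bühlmann's three terms. Indeed, conditioning on the chain's own context gives the same law $q(\cdot|s)$ as conditioning on $s$, and for the quadratic loss

$$\ell(\nu,a)-\rho(\nu)=(a-\varphi(\nu))^2.\tag{3.2}$$

**Theorem 3.1** *Assume (A) and $q_n\to p$. For the quadratic loss, $S(q_n)\to S(p)$, $B(q_n)\to B(p)$ and*

$$nV_n(q_n)\to C(\tau_c,p)=\sum_w\frac1{\pi_p(w)}\lim_{n\to\infty}\frac1n\mathrm{Var}_p\Big(\sum_{t=1}^n(X_t-m_w)1_{[c(X_{t-k}^{t-1})=w]}\Big),$$

*where $m_w$ is the mean of $\theta_p(\cdot|w)$.*

**Remark 3.1.** In Bühlmann's Theorem 3.1, the bias must be read with an outer expectation. The constant printed there lacks the centering by $m_w$, which is needed, see Example 5.1. His bootstrap theorem does not involve the value of this constant.

For the zero-one loss we make his additional assumption

**(B)** for some $\varepsilon>0$ and every $w\in\tau_c$, the largest entry of $\theta_p(\cdot|w)$ exceeds all other entries by more than $\varepsilon$.

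**Theorem 3.2** *Assume (A), (B) and $q_n\to p$. For the zero-one loss, $S(q_n)\to S(p)$, $B(q_n)\to B(p)$ and $V_n(q_n)=O(e^{-Cn})$, with $C>0$ depending only on $p$ and $c$.*

### 3.2 Kullback-Leibler information

We identify a positive array $\theta(x|w)$ of transition probabilities with the kernel $\theta(x|c(s))$ in $\mathcal P$. Let $I_n$ be the Kullback-Leibler information between $n$-dimensional marginals, and put

$$I_n(P_q,P_{\hat\theta})/n=B_n(q)+V_n(q),\qquad B_n(q)=I_n(P_q,P_{\theta_q})/n.$$

Here $V_n(q)$ is random. If $\hat\theta$ has a zero entry we set $V_n(q)=\infty$. The convention is immaterial, since this event will have vanishing probability.

**Theorem 3.3** *Assume (A) and $q_n\to p$. Then*

$$B_n(q_n)\to\sum_sP_p(s)D\big(p(\cdot|s)\,\|\,\theta_p(\cdot|c(s))\big),\qquad nV_n(q_n)\Rightarrow\tfrac12Z'\Sigma Z,$$

*where $Z$ is standard normal of dimension $|\tau_c|(d-1)$, and $\Sigma$ is positive definite and depends only on $p$ and $c$.*

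## 4 Bootstrap estimation of the risks

Given the data, draw independent training and test sequences from the stationary chain with kernel $\hat p_n$. Fit the candidate $c$ to the first and evaluate it on the second. We mark the resulting terms by a star and write $\mathbb P^*$ for probability given the data. Terms without star or argument are evaluated at $p$.

**Theorem 4.1** *Assume (A) and (2.1), and let $c$ be any candidate of finite order. For almost every data sequence, the decompositions of section 3 hold for the bootstrap risks for all large $n$, and the following is true.*

*(i) For the quadratic loss,*
$$S^*=S+o(1),\qquad B^*=B+o(1),\qquad V_n^*=V_n+o(n^{-1}).$$

*(ii) For the zero-one loss, under (B), there is a nonrandom $C>0$ with*
$$S^*=S+o(1),\qquad B^*=B+o(1),\qquad V_n^*=O(e^{-Cn}).$$

*(iii) For the Kullback-Leibler information, $B_n^*=B_n+o(1)$, and $nV_n^*$ converges in law under $\mathbb P^*$ to the limiting distribution of $nV_n$.*

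Parts (i)-(iii) are Theorems 4.1-4.3 of Bühlmann (2000), with almost sure statements in place of statements in probability.

**Remark 4.1.** The rate in (ii) is the one stated by Bühlmann. His proof refers back to a bound whose exponent has order $n/\log n$. The argument below gives the order $n$.

## 5 Two examples

**Example 5.1** Let the $X_t$ be independent fair bits, and let $c$ be the full first order model. For each $w$, the summands $(X_t-\frac12)1_{[X_{t-1}=w]}$ are uncorrelated with variance $1/8$, so $C(\tau_c,p)=1/2$. Without centering, the two limiting variances are $3/16\pm2/16$, which would give $3/4$.

**Example 5.2** Keep the lower bound in (2.1), but suppose $\limsup K_n/n>0$. Take $k=1$ and $p(x|u)=(1-\gamma)/d+\gamma1_{[x=u]}$, whose stationary marginal $\nu$ is uniform. Almost surely $\Delta_u/n\to D(p(\cdot|u)\|\nu)/d$, which is below $\limsup K_n/n$ for small $\gamma>0$. Deeper nodes are eventually removed, by Lemma 7.1 below. Along a deterministic subsequence the algorithm therefore eventually returns the root, and $S^*\to\rho(\nu)>S$ for both losses.

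## 6 Conclusions

The bootstrap theorem needs only two facts about the context algorithm: the fitted order is eventually at most $k$, and the fitted kernel converges. It needs neither the true tree nor a rate of convergence. Given the lower bound on the cut-off, Theorem 4.1 and Example 5.2 show that consistency for all chains satisfying (A) is equivalent to $K_n=o(n)$.

As in the original theorems, the true chain and the candidate are fixed. We make no claim about the data-driven cut-off in section 4.1 of Bühlmann (2000), whose theory is left open there.

## 7 Proofs

We use the ergodic theorem for finite irreducible chains, Pinsker's inequality in the form $D(\alpha\|\beta)\ge2\|\alpha-\beta\|^2$, and two textbook facts on martingales. For each $n$, let $\zeta_1,\ldots,\zeta_n$ be martingale differences with $|\zeta_t|\le b$, where $b$ does not depend on $n$.

- Azuma (1967): $\mathbb P[|n^{-1/2}\sum_t\zeta_t|\ge r]\le2\exp(-r^2/(2b^2))$ for $r\ge0$.
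- Hall and Heyde (1980, Corollary 3.1 and the remarks following it): if the average of the conditional variances tends in probability to a constant $\sigma^2$, then $n^{-1/2}\sum_t\zeta_t\Rightarrow\mathcal N(0,\sigma^2)$.

The first two lemmas solve Problem 1.

**Lemma 7.1** *Under (A), for every $K>0$,*

$$P_p\big[\Delta_{wu}\ge K\text{ for some }u\in\mathcal X\text{ and some }w\text{ with }|w|\ge k\big]\le d\,n^{2d+2}e^{-K}.$$

*Proof.* Consider labels $\lambda=(i,j,u,\alpha,\beta)$, where $1\le i\le j\le n$, $u\in\mathcal X$, and $\alpha,\beta$ are probability vectors obtained by normalizing nonzero elements of $\{0,\ldots,n-1\}^d$. There are at most $d\,n^{2d+2}$ labels.

Each label defines a law $Q_\lambda$ on $\mathcal X^n$. Draw the first $j$ symbols from $P_p$, and let $w$ be the word in positions $i,\ldots,j$. At a later time, draw from $\alpha$ if $wu$ precedes it, from $\beta$ if $w$ precedes it but $wu$ does not, and from the true conditional law otherwise.

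Suppose that the sample $y\in\mathcal X^n$ has $\Delta_{wu}\ge K$ with $|w|\ge k$. Let $y_i^j$ be the first occurrence of $w$, and take $\alpha=\hat P(\cdot|wu)$, $\beta=\hat P(\cdot|w)$. All times preceded by $w$ are later than $j$. Since $|w|\ge k$, the true conditional law is the same at all of them, say $\nu$. Hence

$$\log\frac{Q_\lambda(y)}{P_p(y)}=\sum_xN(x,wu)\log\frac{\alpha(x)}{\beta(x)}+\sum_xN(x,w)\log\frac{\beta(x)}{\nu(x)}=\Delta_{wu}+N(w)D(\beta\|\nu)\ge K.$$

Thus $P_p(y)\le e^{-K}\sum_\lambda Q_\lambda(y)$ for every $y$ in the event. Sum over $y$. □

**Lemma 7.2** *Under (A) and (2.1), almost surely $\hat p_n\in\mathcal P$ for all large $n$, and $\hat p_n\to p$.*

*Proof.* If the final tree has depth greater than $k$, a deepest leaf $wu$ has $|w|\ge k$ and $\Delta_{wu}\ge K_n$. By Lemma 7.1 this has probability at most $d/n^2$. By Borel-Cantelli, $\hat c$ and $\hat p_n$ eventually depend only on the last $k$ symbols.

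For $s\in\mathcal X^k$, the ergodic theorem gives $N(s)/n\to P_p(s)>0$ and $\hat P(\cdot|s)\to p(\cdot|s)$ almost surely. In particular, $s$ eventually belongs to the initial tree. The path from $s$ up to $\hat c(s)$ then consists of at most $k$ steps from a removed node $wu$ to its parent $w$. Each has $\Delta_{wu}<K_n$ and $N(wu)\ge N(s)$. By Pinsker's inequality,

$$\|\hat p_n(\cdot|s)-\hat P(\cdot|s)\|\le k\sqrt{K_n/(2N(s))}\to0.$$

So $\hat p_n\to p$, and eventual positivity follows from (A). □

The next lemma solves Problem 2.

**Lemma 7.3** *The probabilities $P_q(s)$, $s\in\mathcal X^k$, and hence $\pi_q$ and $\theta_q$, are continuous in $q\in\mathcal P$. Let $q_n\to p$ in $\mathcal P$ and $G_n=\sqrt n(\hat\theta-\theta_{q_n})$. Under $P_{q_n}$, $G_n$ converges in law to a centered Gaussian array $G$, and for all large $n$,*

$$P_{q_n}[\|G_n\|\ge r]\le C_1e^{-C_2r^2}\qquad(r\ge0).\tag{7.1}$$

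*The law of $G$ and the constants $C_1,C_2>0$ depend only on $p$ and $c$.*

*Proof.* Let $T=T_q$ be the transition matrix of the blocks $X_{t-k}^t$, and $\mu=\mu_q$ its stationary row vector. With $\mathbf 1$ a column of ones, put $A=I-T+\mathbf 1\mathbf 1'$, so that $\mu A=\mathbf 1'$. If $Ah=0$, then $\mathbf 1'h=\mu Ah=0$ and so $Th=h$. By irreducibility $h$ is constant, hence zero. Therefore $H=H_q=A^{-1}$ exists, and both $H$ and $\mu=\mathbf 1'H$ are continuous in $q$. This proves the first assertion.

Now take $q=q_n$. Let $e_t$ be the row vector indicating the value of $X_{t-k}^t$, and put

$$\eta_t=e_t-e_{t-1}T,\qquad M_n=n^{-1/2}\sum_{t=1}^n\eta_t.$$

Since $(e_t-\mu)A=e_t-e_tT$, summation gives the first identity,

$$n^{-1/2}\sum_{t=1}^n(e_t-\mu)=\big(M_n+n^{-1/2}(e_0-e_n)T\big)H.\tag{7.2}$$

The $\eta_t$ are martingale differences with entries in $[-1,1]$, so Azuma's inequality yields

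$$P_{q_n}[\|M_n\|\ge r]\le2d^{k+1}e^{-r^2/2}.\tag{7.3}$$

For a fixed column vector $a$, the conditional variance of $\eta_ta$ is $e_{t-1}v_q$, where $v_q=T_q(a^2)-(T_qa)^2$ with entrywise squares. By (7.2) and (7.3), $n^{-1}\sum_te_{t-1}\to\mu_p$ in probability, so the average conditional variance tends to $\mu_pv_p$. The martingale central limit theorem and the Cramér-Wold device give $M_n\Rightarrow M$, a centered Gaussian vector whose law depends only on $p$.

Put $U_n(x,w)=n^{-1/2}\big(N_c(x,w)-n\pi_q(w)\theta_q(x|w)\big)$. Up to an error of at most $k/\sqrt n$, this is the sum of the coordinates $xs$ of (7.2) with $c(s)=w$. Hence $U_n\Rightarrow U$, the array of the corresponding sums of coordinates of $MH_p$. The second identity is

$$\pi_q(w)G_n(x,w)=U_n(x,w)-\hat\theta(x|w)\sum_yU_n(y,w).\tag{7.4}$$

It follows from $N_c(x,w)=\hat\theta(x|w)\sum_yN_c(y,w)$, which holds even if $w$ is not observed.

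We have $0\le\hat\theta\le1$, $H_{q_n}\to H_p$ and $\pi_{q_n}\to\pi_p>0$. So there is $C_0=C_0(p,c)$ such that, for large $n$,

$$\|U_n\|+\|G_n\|\le C_0(\|M_n\|+1).\tag{7.5}$$

With (7.3), this proves (7.1) for $C_1=2d^{k+1}$ and $C_2=1/(8C_0^2)$, the bound being trivial when $r<2C_0$. In particular $\hat\theta\to\theta_p$ in probability. Slutsky's lemma in (7.4) now gives $G_n\Rightarrow G$, where

$$\pi_p(w)G(x,w)=U(x,w)-\theta_p(x|w)\sum_yU(y,w).\tag{7.6}$$

□

*Proof of Theorem 3.1.* The terms $S$ and $B$ are continuous by Lemma 7.3. By (7.3) and (7.5), $\|G_n\|^2$ and $\|U_n\|^2$ are uniformly integrable. Hence, by (3.1) and (3.2),

$$nV_n(q_n)=\sum_w\pi_{q_n}(w)\,\mathbb E\Big(\sum_xxG_n(x,w)\Big)^2\to\sum_w\pi_p(w)\,\mathbb E\Big(\sum_xxG(x,w)\Big)^2.$$

The limit equals $C(\tau_c,p)$, because $\pi_p(w)\sum_xxG(x,w)=\sum_x(x-m_w)U(x,w)$ by (7.6). □

*Proof of Theorem 3.2.* Again $S$ and $B$ are continuous. For large $n$, the gaps in (B) also exceed $\varepsilon$ for $\theta_{q_n}$. The bracket in (3.1) lies in $[0,1]$. It vanishes when $\|\hat\theta-\theta_{q_n}\|<\varepsilon/2$, since the modes then agree. By (7.1),

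$$0\le V_n(q_n)\le C_1\exp(-C_2\varepsilon^2n/4).\qquad\square$$

*Proof of Theorem 3.3.* For $q,a,b\in\mathcal P$ and $n\ge k$, the Markov factorization and stationarity give

$$\sum_{y\in\mathcal X^n}P_q(y)\log\frac{P_a(y)}{P_b(y)}=\sum_sP_q(s)\log\frac{P_a(s)}{P_b(s)}+(n-k)\sum_{s,x}P_q(s)q(x|s)\log\frac{a(x|s)}{b(x|s)}.$$

Let $q=q_n$. The choice $(a,b)=(q_n,\theta_{q_n})$ gives the limit of $B_n(q_n)$ by continuity. Next choose $(a,b)=(\theta_{q_n},\hat\theta)$. Both tend to $\theta_p>0$ in probability, so $\hat\theta$ is positive with probability tending to one, and the first sum on the right is $o_P(1)$. Thus

$$nV_n(q_n)=(n-k)\sum_w\pi_{q_n}(w)D\big(\theta_{q_n}(\cdot|w)\,\|\,\hat\theta(\cdot|w)\big)+o_P(1).$$

For probability vectors $\nu$ and $\nu+h$ with entries bounded away from zero, $D(\nu\|\nu+h)=\sum_xh(x)^2/(2\nu(x))+O(\|h\|^3)$. Lemma 7.3 therefore gives

$$nV_n(q_n)\Rightarrow\frac12\sum_{w,x}\frac{\pi_p(w)}{\theta_p(x|w)}\,G(x,w)^2.\tag{7.7}$$

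This is all that Theorem 4.1 requires.

To write (7.7) with a positive definite $\Sigma$, we show that $G$ is nondegenerate on the space of arrays $g$ with $\sum_xg(x,w)=0$ for all $w$. This space has dimension $|\tau_c|(d-1)$. Any linear form on it can be written as $\sum_{x,w}\pi_p(w)f(x,w)g(x,w)$. After subtracting a function of $w$ from $f$, we may assume $\sum_x\theta_p(x|w)f(x,w)=0$.

Regard $f$ as the column vector with entries $f(x,c(s))$, so that $\mu_pf=0$. By (7.6), the form takes the value $MH_pf$ at $G$, with variance $\mathbb E_p(\eta_1H_pf)^2$. Suppose this variance is zero. Every finite path has positive probability, so (7.2) with $q=p$ shows that $\sum_{t=1}^ne_tf$ is bounded uniformly in $n$ and the path. Under $P_{\theta_p}$, however, the $e_tf$ are stationary martingale differences, and their sum has second moment $n\mathbb E_{\theta_p}(e_1f)^2$. Hence $f=0$. □

*Proof of Theorem 4.1.* Fix a data sequence for which the conclusion of Lemma 7.2 holds. For large $n$, the starred terms are by definition the terms of section 3 at $q_n=\hat p_n$. Apply Theorems 3.1-3.3 to this sequence and to the constant sequence $p$. The limits and the exponential rate depend only on $p$ and $c$, which gives (i)-(iii). □
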